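# The limit law of Multimarginal Optimal Transport can need exponentially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kravtsova derived the limit law of the empirical Multimarginal Optimal Transport ($MOT$) value for $k$ finitely supported measures and used it for tests and Confidence Regions. We determine how many observations per measure make this law accurate for all populations of size $N$, that is, for all measures whose probabilities are multiples of $1/N$. A polynomial in $k$ and $N$ suffices for two measures, on the line, and under the null hypothesis. For $k\ge3$ and unrestricted dimension, the worst case needs $\exp(\Theta(kN\log k))$ observations, and $k^{(1+o(1))k(N-1)}$ as $k\to\infty$. Exponential growth in $N$ already occurs for three populations on a slightly deformed planar lattice, with a Gaussian limit. For another planar triple, the empirical value converges at rate $1/n$ instead of $1/\sqrt n$ from polynomial up to exponential sample sizes $n$, and the m-out-of-n bootstrap Confidence Region has coverage tending to zero.

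## 1. Introduction

Given independent samples from probability measures $\mu_1,\dots,\mu_k$, the $k$-sample problem is to decide between

$$H_0:\ \mu_1=\dots=\mu_k\qquad\text{and}\qquad H_a:\ \mu_i\ne\mu_j\ \text{ for some } i<j,$$

and, under $H_a$, to quantify how much the measures differ. For finitely supported measures, Kravtsova [13] bases both tasks on the $MOT$ value. That paper extends the two-sample limit laws of Sommerfeld and Munk [15] to every $k$. It presents the limit under $H_a$, which yields Confidence Regions, as the main advantage of the method.

The limit theorem has the same form for $k=2$ and for $k\ge3$. We ask how far it can be improved to a finite-sample guarantee. Under $H_0$, such a guarantee holds at polynomial sample sizes for every $k$. Under $H_a$, passing from two measures to three changes the required sample size from polynomial to exponential.

**Organization of the paper:** The rest of the Introduction states the question (Sec. 1.1), reviews earlier work (Sec. 1.2) and lists our results (Sec. 1.3). Section 2 treats the limit law, and Section 3 treats Confidence Regions. Section 4 discusses what remains open. Appendix A contains the deferred proofs.

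### 1.1. The limit law of MOT on finite populations

Let $\mu=(\mu_1,\dots,\mu_k)$ be finitely supported probability measures on $\mathbb R^d$. The value $MOT(\mu)$ is the smallest expectation, over all multicouplings of these measures, of

$$c(x_1,\dots,x_k)=\frac1k\sum_i\|x_i\|^2-\Big\|\frac1k\sum_ix_i\Big\|^2=\frac1{k^2}\sum_{i<j}\|x_i-x_j\|^2. \tag{1}$$

It equals the optimal value of the Wasserstein barycenter problem [1]. Let $\hat\mu_n$ collect the empirical measures of $n$ independent observations from each $\mu_i$. Up to a constant normalizing factor, Theorem 2.2 of [13] states that

$$T_n:=\sqrt n\,\big(MOT(\hat\mu_n)-MOT(\mu)\big)\ \xrightarrow{\text{in law}}\ X:=\max_{u\in\Phi^*}\langle u,G\rangle. \tag{2}$$

Here $\Phi^*$ is the set of dual optimal solutions, and $G$ has independent blocks $G_i\sim\mathcal N(0,\operatorname{diag}(\mu_i)-\mu_i\mu_i')$. We measure the accuracy of (2) by

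$$K_n(\mu):=\sup_t\big|\mathbb P(T_n\le t)-\mathbb P(X\le t)\big|.$$

No bound tending to zero holds uniformly over arbitrary weights, even for $k=2$. For example, two coins with probabilities $1/2$ and $1/2+\varepsilon$ behave as under $H_0$ while $n\ll\varepsilon^{-2}$. We remove this obstruction by considering *populations of size $N$*,

$$\mu_i=\frac1N\sum_{j=1}^N\delta_{x_{ij}},$$

where repetitions are allowed. Let $\mathcal U(k,N)$ be the set of all $k$-tuples of such measures, in any dimension. It includes uniform measures on $N$-point clouds. Define

$$n^*(k,N):=\min\{n_0:\ K_n(\mu)\le 1/4\ \text{ for all } n\ge n_0 \text{ and all }\mu\in\mathcal U(k,N)\}.$$

### 1.2. Existing results on weak limits and their accuracy

The limit laws in [13, 15] concern fixed measures. Klatt, Munk and Zemel [12] obtain limit laws for general linear programs by following their optimal bases, and our general upper bound quantifies that approach. Heinemann, Munk and Zemel [11] give non-asymptotic error bounds for the barycenter objective with polynomial dependence on the support size. These control the size of an error, but not its distribution. Li and Chen [14] prove weak limits and bootstrap consistency for the entropically regularized problem. We know of no earlier lower bound on $n^*(k,N)$.

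The m-out-of-n bootstrap is consistent for directionally differentiable maps at each fixed distribution [8, 9]. It can fail along sequences that approach a point of non-differentiability [3, 8]. For two populations of size $N$, this failure is excluded at polynomial sample sizes by Theorem 3.1(a) below.

Our constructions draw on several earlier ideas. De Loera and Onn [7] showed that three-way transportation programs can represent arbitrary linear programs. Our examples must in addition use the cost (1) and account for sampling noise in every marginal. Planar patterns of cheapest triangles appear in the hardness proof of Borgwardt and Patterson [6]. Approximating a quadratic to exponential accuracy with a small linear program goes back to Ben-Tal and Nemirovski [4], and the cost $(a_1+\dots+a_k)^2$ is that of joint mixability [16]. For large $k$ we use the ill-conditioned matrices of Alon and Vũ [2], which build on work of Håstad [10].

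### 1.3. Summary of contributions

*Polynomial cases:* The limit (2) is accurate once $n\gg(kN)^4$ for populations with $k=2$ or $d=1$. The same holds under $H_0$ whenever all atoms have mass at least $1/N$. The bound does not depend on the positions of the atoms (Theorem 2.2).

*Three populations in the plane:* We construct well-separated planar populations whose limit is Gaussian, while $K_n\ge1/2-o(1)$ up to exponentially large $n$ (Theorem 2.4). In a second example, which uses many length scales, even the normalization $\sqrt n$ is wrong from polynomial up to exponential $n$ (Theorem 2.5).

*The sharp threshold:* For $k\ge3$ and large $kN$, we prove that $\log n^*(k,N)$ has order $kN\log k$. We also find the leading constant as $k\to\infty$ (Theorem 2.7).

*Confidence Regions:* With the resample size $m=\lceil\sqrt n\rceil$ of [13], the coverage in the second planar example tends to zero throughout $N^8\le n\le4^{N/3}$ (Theorem 3.1).

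## 2. Sample sizes for the limit law of MOT

### 2.1. Notation and preliminary definitions

Write $f=MOT$. The letter $C$ denotes absolute constants that may change from line to line. Given $\mu$, we consider vectors $\nu=(\nu_1,\dots,\nu_k)$ of probability measures on the supports of $\mu_1,\dots,\mu_k$. Linear programming duality gives

$$f(\nu)=\min\{\langle c,\pi\rangle:\ A\pi=\nu,\ \pi\ge0\}=\max\{\langle u,\nu\rangle:\ A'u\le c\},$$

where $A$ maps a multicoupling to its marginals. Each column of $A$ has $k$ ones and is otherwise zero. The function $f$ is convex, and its directional derivative at $\mu$ is $g(h)=\max_{u\in\Phi^*}\langle u,h\rangle$. Thus $X=g(G)$. Coupling each $\nu_i$ maximally with $\mu_i$ shows that $|f(\nu)-f(\mu)|\le(\max c)\|\nu-\mu\|_1$.

If every atom has mass at least $1/N$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\hat\mu_n-\mu\|_1\le k\sqrt{N/n}. \tag{3}$$

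For a vector $b=(b_1,\dots,b_k)$ of functions on the supports, not all constant, put

$$\sigma^2(b)=\sum_i\operatorname{Var}_{\mu_i}(b_i),\qquad Z_n(b)=\sqrt n\,\langle b,\hat\mu_n-\mu\rangle/\sigma(b).$$

Each $b_i$ deviates from its mean by at most $\sqrt N\sigma(b)$. By the Berry–Esseen theorem, $Z_n(b)$ is within $C\sqrt{N/n}$ of $\mathcal N(0,1)$ in Kolmogorov distance.

**Observation 2.1 (Realizable costs).** Append $k$ coordinates, and let an atom $x$ of $\mu_i$ have entry $t_i(x)$ in the $i$th new coordinate and zero in the others. This adds $\frac{k-1}{k^2}\sum_it_i(x_i)^2$ to (1). Hence any function $\sum_i\phi_i(x_i)$ can be added to the cost, up to a constant.

Now represent a real value $a$ in population $i$ by $a(e_i-\mathbf 1/k)\in\mathbb R^k$. Points from different populations have inner product $-a_ia_j/k$. Therefore (1) equals $k^{-3}(\sum_ia_i)^2$ plus a sum of functions of single $a_i$. It follows that the problem

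$$V(\nu):=\min\big\{\mathbb E(a_1+\dots+a_k)^2:\ a_i\sim\nu_i\big\} \tag{4}$$

is an $MOT$ problem in $\mathbb R^{2k}$, up to an additive constant and a positive factor. Neither affects $K_n$.

### 2.2. Sufficient sample sizes under $H_0$ and $H_a$

**Theorem 2.2 (Accuracy of the limit law).** *Assume one of the following.*

*(a) $H_0$ holds and every atom has mass at least $1/N$. Put $\Delta=1$.*

*(b) $\mu\in\mathcal U(k,N)$, and $k=2$ or $d=1$. Put $\Delta=1$.*

*(c) $\mu\in\mathcal U(k,N)$. Put $\Delta=k^{k(N-1)/2}$.*

*Then $K_n(\mu)\le C(kN)^2\Delta/\sqrt n$.*

Part (a) rests on the following property of the cost (1).

**Lemma 2.3 (Mass on the diagonal).** *For finitely supported $\nu_1,\dots,\nu_k$, every optimal multicoupling $\pi$ satisfies*

$$\pi(x,\dots,x)\ge\nu_1(x)-\frac12\sum_{j\ge2}\|\nu_1-\nu_j\|_1\quad\text{for all }x.$$

*Proof.* Fix $j\ge2$. Regard the $(1,j)$ marginal of $\pi$, restricted to pairs of distinct points, as a flow on a directed graph. Suppose that this flow contains a cycle, and choose a charged tuple $t$ for each arc of the cycle.

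Remove a small mass $\varepsilon$ from each such $t$. Give half of it to the tuple in which $t_j$ is overwritten by $t_1$, and half to the tuple in which $t_1$ is overwritten by $t_j$. The changes in the marginals cancel around the cycle. The two new tuples have means $\bar t\pm(t_1-t_j)/k$. By (1), each replacement lowers the cost by $\varepsilon\|t_1-t_j\|^2/k^2$, contradicting optimality.

The flow is therefore acyclic, with divergence $\nu_1-\nu_j$. It decomposes into paths of total mass $\frac12\|\nu_1-\nu_j\|_1$, and each path leaves $x$ at most once. Hence $\pi(x_1=x,\ x_j\ne x)\le\frac12\|\nu_1-\nu_j\|_1$. Sum over $j$. ∎

*Proof of Theorem 2.2.* <u>Step 1</u> We show that for $\nu=\mu+h$,

$$f(\nu)-f(\mu)=g(h)\qquad\text{whenever }\|h\|_1<1/(kN\Delta). \tag{5}$$

It suffices that $f$ be affine on the segment from $\mu$ to $\nu$. This is the case if one dual solution is optimal at both ends.

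In case (a), Lemma 2.3 gives every diagonal tuple mass at least $1/N-\frac k2\|h\|_1>0$. By complementary slackness, a dual optimum $u$ for $\nu$ satisfies $\sum_iu_i=0$. Then $\langle u,\mu\rangle=0=f(\mu)$, so $u$ is also optimal for $\mu$.

In case (c), delete redundant rows of $A$, leaving at most $k(N-1)+1$. Let $B$ be a primal and dual feasible basis matrix for $\nu$. By Hadamard's inequality, the integer matrix $|\det B|\,B^{-1}$ has entries of modulus at most $\Delta$. It maps $\nu$ to a non-negative vector, so it maps $\mu$ to a vector with entries greater than $-1/N$. These entries are multiples of $1/N$, and hence non-negative. Thus $B$ is also optimal for $\mu$.

For $k=2$, the matrix $A$ is totally unimodular, and the same argument applies with $\Delta=1$. For $d=1$, the quantile coupling is optimal for all pairs at once. Then $f(\nu)=k^{-2}\sum_{i<j}W_2^2(\nu_i,\nu_j)$, and the two-marginal argument applies to each term.

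<u>Step 2</u> Let $G_n=\sqrt n(\hat\mu_n-\mu)$. By (3), (5) and Markov's inequality, $T_n=g(G_n)$ except with probability $k^2N^{3/2}\Delta/\sqrt n$.

We use the theorem of Bentkus [5]. If $Y_1,\dots,Y_n$ are i.i.d. in $\mathbb R^r$ with mean zero and identity covariance, then the law of $n^{-1/2}\sum_tY_t$ and the standard Gaussian law differ on every convex set by at most $Cr^{1/4}\,\mathbb E\|Y_1\|^3/\sqrt n$.

Apply this to the centered indicator vector of one observation $x_i$ from each population, standardized on the range of its covariance. Here $r\le kN$ and $\|Y_1\|^2=\sum_i(1/\mu_i(x_i)-1)\le kN$. The sets $\{g\le t\}$ are convex, so the Kolmogorov distance between $g(G_n)$ and $X$ is at most $C(kN)^{7/4}/\sqrt n$. ∎

### 2.3. Three populations in the plane

**Theorem 2.4 (A Gaussian limit that sets in late).** *Let $N$ be sufficiently large and $L=\lfloor(N-1)/7\rfloor$. There is $\mu\in\mathcal U(3,N)$, supported on points of $[-4,4]\times[0,N]$ at mutual distance at least $1$, such that $X$ is Gaussian with positive variance and*

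$$K_n(\mu)\ge\frac12-\frac2{\sqrt N}\qquad\text{for all }n\le4^L.$$

*Proof.* <u>Step 1</u> (The points.) Put $\eta=2\sqrt3$ and define

$$q_j=(0,\ j\eta),\qquad p_j^\pm=(\pm\rho_1,\ j\eta+3\delta)\qquad(0\le j\le L),$$

$$y_j^\pm=\big(\pm1,\ (j+\tfrac12)\eta+\delta\big),\qquad z_j^\pm=\big(\pm\rho_2,\ (j+\tfrac12)\eta+5\delta\big)\qquad(0\le j<L).$$

Population 1 occupies the points $q,z^+,z^-$. Population 2 occupies $p^+,y^-$, and population 3 occupies $p^-,y^+$. The three supports are disjoint, so we write tuples as unordered triples and dual vectors as functions on the union of the supports.

At $(\delta,\rho_1,\rho_2)=(0,2,3)$, this is a properly three-colored strip of the triangular lattice with side $2$. Let $\mathcal H$ consist of the following seven triangles for each $0\le j<L$:

$$\mathsf A_j^\pm=\{q_j,p_j^\pm,y_j^\pm\},\quad \mathsf B_j^\pm=\{p_j^\pm,y_j^\pm,z_j^\pm\},\quad \mathsf C_j^\pm=\{p_{j+1}^\pm,y_j^\pm,z_j^\pm\},\quad \mathsf D_j=\{y_j^-,y_j^+,q_{j+1}\}.$$

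Appendix A.1 proves two facts.

- **(G1)** There are parameters near $(0,2,3)$ and constants $c_0,\gamma>0$, all independent of $L$, such that $c=c_0$ on $\mathcal H$ and $c\ge c_0+\gamma$ on all other tuples.
- **(G2)** Every signed measure $w$ on $\mathcal H$ satisfies $\|w\|_\infty\le4\|Aw\|_1$.

<u>Step 2</u> (The populations.) Let $\mathsf R_j=\{q_j,p_j^+,p_j^-\}$. Form a list of $N$ triples consisting of $\mathcal H$, one copy of $\mathsf R_0$, and $N-7L-1$ further copies of $\mathsf D_0$. Let $\mu$ be the marginals of the uniform distribution on this list.

Write $\equiv$ for equality of marginals. Counting the occurrences of each point gives

$$2\mathsf R_j\equiv\mathsf R_{j+1}+\sum_\pm\big(\mathsf A_j^\pm+\mathsf B_j^\pm-\mathsf C_j^\pm\big)-\mathsf D_j.$$

So the expensive triple $\mathsf R_0$ can be moved up the strip, and its mass halves at every step. After $L$ steps we obtain a multicoupling $\pi^\circ$ of $\mu$. It has mass $2^{-L}/N$ on $\mathsf R_L$, at least $1/(2N)$ on each member of $\mathcal H$, and no other mass. In particular, $f(\mu)\le c_0+C2^{-L}/N$.

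<u>Step 3</u> (The dual solution.) Suppose that $\|\nu-\mu\|_1<2^{-L}/N$. Since $\max c\le CL^2$, we have $f(\nu)\le c_0+CL^22^{-L}/N$. By (G1), an optimal multicoupling $\pi$ of $\nu$ puts mass at most $CL^22^{-L}/N$ outside $\mathcal H$. Applying (G2) to the restriction of $\pi-\pi^\circ$ to $\mathcal H$ shows that, for large $L$, $\pi$ charges every member of $\mathcal H$.

Consequently, every dual optimum $u$ for the cost $c-c_0$ sums to zero on each member of $\mathcal H$. By adding to the three populations constants that sum to zero, we arrange that $u(p_0^\pm)=0$. The triangles $\mathsf B$ and $\mathsf C$ then give $u(p_j^\pm)=0$ for all $j$. The triangles $\mathsf A$, $\mathsf B$ and $\mathsf D$ force $u$ to be a multiple of the function

$$b(p_j^\pm)=0,\qquad b(q_j)=b(z_j^\pm)=2^j,\qquad b(y_j^\pm)=-2^j.$$

Only $\mathsf R_0$ contributes to $\langle b,\mu\rangle$, so $\langle b,\mu\rangle=1/N$. Since $\|b\|_\infty=2^L$, we also have $\langle b,\nu\rangle>0$.

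Let $\theta$ be the largest number for which $\theta b$ is dual feasible. It is positive by (G1), and finite because of the constraint at $\mathsf R_0$. We conclude that

$$f(\nu)=c_0+\theta\langle b,\nu\rangle\qquad\text{whenever }\|\nu-\mu\|_1<2^{-L}/N. \tag{6}$$

<u>Step 4</u> (Comparison of the laws.) By (6), $X\sim\mathcal N(0,\theta^2\sigma^2)$ with $\sigma=\sigma(b)$. The atom $q_L$ has mass $1/N$, and $b\le2^{L-1}$ on all other atoms. Hence $\sigma^2\ge4^L/(8N)$.

On the other hand, $f\ge c_0$ everywhere, so $T_n\ge-\theta\sqrt n/N$ surely. For $n\le4^L$ this gives

$$K_n(\mu)\ge\mathbb P\big(X<-\theta\sqrt n/N\big)\ge\mathbb P\big(\mathcal N(0,1)<-\sqrt{8/N}\big)\ge\frac12-\frac2{\sqrt N}.\qquad∎$$

In the next example, the piecewise linear function $f$ imitates a parabola down to an exponentially small scale.

**Theorem 2.5 (A different rate of convergence).** *For $N=3L$ there is a planar $\mu\in\mathcal U(3,N)$ with the following property. As $L\to\infty$, along every sequence with $N^4\le n\le4^L$,*

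$$\frac{Z_n^2}{256}-o_P(1)\ \le\ 18\,n\,\big(MOT(\hat\mu_n)-MOT(\mu)\big)\ \le\ 144\,Z_n^2+o_P(1), \tag{7}$$

*where $Z_n$ converges in law to $\mathcal N(0,1)$. Moreover, $K_n(\mu)\to1$.*

We first build the example for the problem (4). Let $\zeta_j=(-1/2)^j$ for $0\le j\le L$. For $0\le j<L$ and $l\in\{1,2,3\}$, let $\mathsf T_{j,l}$ be the triple with $\zeta_j$ in position $l$ and $\zeta_{j+1}$ in the other two positions. Each of these $N$ triples sums to zero.

Let $\mu$ be the marginals of their uniform distribution. Each $\mu_l$ has weights $(1,3,\dots,3,2)/N$ and mean zero, and $V(\mu)=0$. Denote by $s(\nu)=\sum_{l,j}\zeta_j\nu_l(\zeta_j)$ the sum of the three means.

**Lemma 2.6 (Quadratic growth).** *If $\|\nu-\mu\|_1\le1/(4N)$, then*

$$\frac{N}{768}\,s(\nu)^2\le V(\nu)\le24N\,s(\nu)^2+6\cdot2^{-L}|s(\nu)|.$$

The proof is given in Appendix A.2.

*Proof of Theorem 2.5.* Identify the plane with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/3}$ and $R=16^L$. Represent the value $a$ in population $l$ by

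$$x_l(a)=\omega^l\Big(R-\frac{a^2}{4R}+\mathrm ia\Big).$$

For $|a_l|\le1$ and $S=a_1+a_2+a_3$, we have

$$|x_l(a_l)|^2=R^2+\frac{a_l^2}2+O(R^{-2}),\qquad \Big|\sum_lx_l(a_l)\Big|^2=\frac32\sum_la_l^2-\frac{S^2}2+O(R^{-1}).$$

By (1), $c=R^2+S^2/18+O(1/R)$. Therefore

$$F(\nu):=18\big(f(\nu)-f(\mu)\big)=V(\nu)+O(16^{-L}),\quad\text{uniformly in }\nu. \tag{8}$$

The sum $\sigma^2$ of the variances of $a_1,a_2,a_3$ lies in $[3/N,6/N]$. The variable $Z_n=\sqrt n\,s(\hat\mu_n)/\sigma$ is asymptotically standard normal. By (3), Lemma 2.6 applies to $\hat\mu_n$ with probability tending to one. Its linear term is negligible, because $n2^{-L}|s(\hat\mu_n)|\le\sigma|Z_n|$. This proves (7).

For the last claim, take $t=4^{-L}$. With probability tending to one, Lemma 2.6 applies to $\mu+tG$. Convexity then gives

$$18X\le\frac{F(\mu+tG)}t\le24Nt\,s(G)^2+6\cdot2^{-L}|s(G)|+C4^{-L}.$$

Since $s(G)\sim\mathcal N(0,\sigma^2)$, the right side is $o_P(2^{-L})$. Thus $\sqrt n\max(X,0)\to0$ in probability. By (7), $\sqrt n\,T_n$ is positive and bounded away from zero in probability. Hence $K_n(\mu)\to1$. ∎

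### 2.4. The sharp threshold

**Theorem 2.7 (Sample size needed by the limit law).** *We have $n^*(2,N)\le CN^4$. For $k\ge3$ and $N\ge2$ with $kN$ sufficiently large,*

$$C^{-1}kN\log k\ \le\ \log n^*(k,N)\ \le\ CkN\log k.$$

*As $k\to\infty$, uniformly in $N\ge2$,*

$$n^*(k,N)=k^{(1+o(1))\,k(N-1)}.$$

In particular, $k$ populations of two individuals each can need $k^{(1-o(1))k}$ observations.

*Proof.* All upper bounds follow from Theorem 2.2.

For bounded $k\ge3$, add $k-3$ point masses at the origin to the example of Theorem 2.4. The new cost is a positive multiple of the old one plus functions of single points, which Observation 2.1 removes. Hence $n^*(k,N)>4^{\lfloor(N-1)/7\rfloor}$ for large $N$. It remains to prove the lower bound as $k\to\infty$, and we do so for the problem (4).

<u>Step 1</u> (One scale.) Alon and Vũ [2] prove that the largest modulus of an entry of $M^{-1}$, over invertible $r\times r$ matrices $M$ with entries in $\{0,1\}$, is $r^{(1/2+o(1))r}$. Take $r=k-4$. After permuting the columns of an extremal $M$, we obtain an index $\ell$ and a vector $v$ with

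$$Mv=e_\ell,\qquad \lambda:=v_1,\qquad|\lambda|=k^{(1/2+o(1))k}.$$

Define

$$w=\Big(v_1,\dots,v_r,\ 1,\ -1,\ -\lambda,\ \lambda-\sum_iv_i\Big)\in\mathbb R^k.$$

Let $\mathcal I$ consist of the following sets of coordinates:

- the pairs $\{r+1,r+2\}$ and $\{1,r+3\}$;
- the full set $\{1,\dots,k\}$;
- the support of each row of $M$, with $r+2$ added in the case of row $\ell$.

The vector $w$ sums to zero on each of these sets. Any other vector with this property is determined by its coordinate $r+1$, because $M$ is invertible. It is therefore a multiple of $w$.

<u>Step 2</u> (Linking $N-1$ scales.) Let population $i$ consist of the values

$$0,\ w_i,\ \lambda w_i,\ \dots,\ \lambda^{N-2}w_i.$$

The tuples $0,w,\dots,\lambda^{N-2}w$ form a multicoupling of cost zero. Call a tuple *active* if some multicoupling of cost zero charges it. By averaging, one such multicoupling charges all active tuples.

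If two active tuples exchange some coordinates and both still sum to zero, the resulting tuples are active, since the exchange preserves marginals. Exchanges between $0$ and $\lambda^jw$ show that $\lambda^jw\mathbf 1_I$ is active for every $I\in\mathcal I$.

For $j<N-2$, exchange coordinates $r+2$ and $r+3$ between $\lambda^jw\mathbf 1_{\{1,r+3\}}$ and $\lambda^{j+1}w\mathbf 1_{\{r+1,r+2\}}$. This shows that $\lambda^{j+1}(e_1-e_{r+2})$ is active.

Every dual optimum $u$ sums to zero on active tuples. Since the zero tuple is active, we may normalize $u_i(0)=0$ for all $i$. Step 1 then gives $u_i(\lambda^jw_i)=\theta_j\lambda^jw_i$ for some numbers $\theta_j$. The tuple $\lambda^{j+1}(e_1-e_{r+2})$ gives $\theta_j=\theta_{j+1}$.

Thus $u_i(a)=\theta a$ for a single $\theta$. There are tuples with sums $1$ and $-1$, so feasibility forces $|\theta|\le1$.

<u>Step 3</u> (Comparison of the laws.) Let $b_i(a)=a$, $\sigma=\sigma(b)$ and $Z_n=Z_n(b)$. Population 1 contains $0$ and $\lambda^{N-1}$, so

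$$\sigma^2\ge\lambda^{2(N-1)}/(2N).$$

By Step 2, $X\le|\langle b,G\rangle|$, and hence $\mathbb P(X\le2\sigma)\ge0.95$.

Jensen's inequality gives $V(\hat\mu_n)\ge\langle b,\hat\mu_n\rangle^2=\sigma^2Z_n^2/n$. Take $n=\lfloor10^{-4}\sigma^2\rfloor$. Then $T_n\ge100\,\sigma Z_n^2$, so

$$\mathbb P(T_n\le2\sigma)\le0.12+C\sqrt{N/n}.$$

As $k\to\infty$, we have $N/n\to0$ uniformly in $N\ge2$. Hence $K_n(\mu)>1/4$, and $n^*(k,N)>n\ge k^{(1-o(1))k(N-1)}$. ∎

## 3. Confidence Regions from the m-out-of-n bootstrap

Let $\mu^*$ collect the empirical measures of $m$ draws from each component of $\hat\mu_n$. Let $\xi^*_\beta$ be the $\beta$-quantile, given the data, of

$$T^*=\sqrt m\,\big(f(\mu^*)-f(\hat\mu_n)\big).$$

Fix $\alpha\in(0,1)$. The Confidence Region of [13, Secs. 2.2 and 3.1] is obtained by solving $\xi^*_{\alpha/2}\le T_n\le\xi^*_{1-\alpha/2}$ for $MOT(\mu)$:

$$CR=\Big[f(\hat\mu_n)-\frac{\xi^*_{1-\alpha/2}}{\sqrt n},\ \ f(\hat\mu_n)-\frac{\xi^*_{\alpha/2}}{\sqrt n}\Big].$$

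Its coverage is $\mathbb P(MOT(\mu)\in CR)$.

**Theorem 3.1 (Coverage).**

*(a) Along any sequence of problems as in Theorem 2.2 with $m/((kN)^4\Delta^2)\to\infty$ and $kNm/n\to0$, the coverage is at least $1-\alpha-o(1)$.*

*(b) For the populations of Theorem 2.4, the coverage is at most $1/2+o(1)$ as $N\to\infty$, whenever $m\le4^L$ and $n\ge N^44^L$.*

*(c) For the populations of Theorem 2.5, the coverage tends to $0$ as $N\to\infty$, whenever $m\ge N^4$, $m/n\to0$ and $n\le4^L$.*

For example, take $m=\lceil\sqrt n\rceil$ and $N^9\le n\le4^{N/3}$. The region is then asymptotically valid for every pair of populations of size $N$, in every dimension. For the three planar populations of Theorem 2.5, it misses the true value with probability tending to one.

*Proof.* Part (a) is proved in Appendix A.3. For (b) and (c), we use that coverage requires $T_n\ge\xi^*_{\alpha/2}$.

(b) By (3), identity (6) applies to $\hat\mu_n$ with probability tending to one, and then $T_n=\theta\sigma Z_n(b)$. Since $f(\mu^*)\ge c_0$,

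$$\xi^*_{\alpha/2}\ge-\sqrt m\,\big(f(\hat\mu_n)-c_0\big)=-\theta\sqrt m/N-\sqrt{m/n}\;T_n.$$

Coverage therefore requires $Z_n(b)\ge-\sqrt m/(N\sigma)\ge-\sqrt{8/N}$. This event has probability at most $1/2+o(1)$.

(c) Put $Z^*=\sqrt m\,s(\mu^*)/\sigma$. Given the data, its mean is $\sqrt{m/n}\,Z_n=o_P(1)$. Its conditional variance tends to one in probability, because $\|\hat\mu_n-\mu\|_1=o_P(1/N)$ and $\sigma^2\ge3/N$. Its independent summands are bounded by $1/(\sigma\sqrt m)\to0$. So $Z^*$ is conditionally asymptotically standard normal.

By (3), Lemma 2.6 applies to $\mu^*$ with probability tending to one. Together with (7) and (8), it gives

$$18\sqrt m\,T^*=mF(\mu^*)-mF(\hat\mu_n)\ge(Z^*)^2/256-o_P(1).$$

Hence $\sqrt m\,\xi^*_{\alpha/2}$ exceeds a positive constant with probability tending to one. However,

$$18\sqrt m\,T_n=\sqrt{m/n}\cdot nF(\hat\mu_n)\to0$$

in probability. Thus $T_n<\xi^*_{\alpha/2}$ with probability tending to one. ∎

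## 4. Discussion and Conclusions

### 4.1. Summary of results

The limit theorem of [13] has a finite-sample version with polynomial constants under $H_0$. For populations of size $N$, it also has one when $k=2$ or $d=1$. No such version exists for three populations in the plane. In unrestricted dimension, the sample size given by Hadamard's determinant bound has the correct leading exponent as $k\to\infty$.

### 4.2. Limitations and future directions

*Worst-case populations:* Our lower bounds use designed populations that depend on $k$ and $N$. They are compatible with the asymptotic statements of [13] for fixed measures, and they make no claim about the datasets analyzed there. The zero-coverage example has an exponentially large ratio of length scales. For well-separated points, we prove only that coverage can drop to $1/2+o(1)$ or below.

*Fixed $k$ or fixed dimension:* For fixed $k\ge3$, we determine $\log n^*$ only up to a constant factor. The sharp construction for large $k$ lies in $\mathbb R^{2k}$. The dependence on $k$ in a fixed dimension $d\ge2$ remains open.

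## Appendix A. Proofs omitted in the main text

### A.1. Details on the proof of Theorem 2.4

*Proof of (G1).* At $(\delta,\rho_1,\rho_2)=(0,2,3)$, every tuple consists of three distinct lattice points. Its squared side lengths sum to $12$ if it is an elementary lattice triangle, and to at least $20$ otherwise. A small change of the parameters changes all distances by a uniformly small relative amount. So only elementary triangles need to be compared.

Each period contains ten elementary triangles. Seven belong to $\mathcal H$, and the other three are

$$\mathsf D_j'=\{y_j^-,y_j^+,q_j\},\qquad \mathsf A_j'^{\pm}=\{q_{j+1},p_{j+1}^\pm,y_j^\pm\}.$$

When two points of a triple are fixed, the cost increases strictly with the distance from their midpoint to the third point. For small $\delta>0$, this gives three comparisons.

1. The midpoint of $y_j^-$ and $y_j^+$ is closer to $q_{j+1}$ than to $q_j$. Hence $c(\mathsf D_j')>c(\mathsf D_j)$.
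2. The pairs $\{q_j,p_j^\pm\}$ and $\{q_{j+1},p_{j+1}^\pm\}$ are vertical translates. Their midpoints lie at vertical distances $(\eta-\delta)/2$ and $(\eta+\delta)/2$ from $y_j^\pm$. Hence $c(\mathsf A_j'^{\pm})>c(\mathsf A_j^\pm)$.
3. The midpoint of $y_j^\pm$ and $z_j^\pm$ is equidistant from $p_j^\pm$ and $p_{j+1}^\pm$. Hence $c(\mathsf B_j^\pm)=c(\mathsf C_j^\pm)$.

By periodicity and reflection, none of these costs depends on $j$ or on the sign. At $(0,2,3)$, the derivatives $\partial c(\mathsf A)/\partial\rho_1$ and $\partial c(\mathsf B)/\partial\rho_2$ are positive.

For small $\delta$, the implicit function theorem therefore gives $\rho_1$ near $2$ with $c(\mathsf A)=c(\mathsf D)$, and then $\rho_2$ near $3$ with $c(\mathsf B)=c(\mathsf D)$. Fix one sufficiently small $\delta>0$ and put $c_0=c(\mathsf D)$. ∎

*Proof of (G2).* Let $r=Aw$, and give weight zero to triangles with index $-1$. For $0\le j<L$, the marginal equations imply

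$$\begin{aligned}
2w(\mathsf D_j)&=w(\mathsf D_{j-1})-r(q_j)+\textstyle\sum_\pm\big(r(y_j^\pm)-r(z_j^\pm)\big),\\
w(\mathsf A_j^\pm)&=r(y_j^\pm)-r(z_j^\pm)-w(\mathsf D_j),\\
w(\mathsf C_j^\pm)&=w(\mathsf C_{j-1}^\pm)+w(\mathsf A_j^\pm)+r(z_j^\pm)-r(p_j^\pm),\\
w(\mathsf B_j^\pm)&=r(z_j^\pm)-w(\mathsf C_j^\pm).
\end{aligned}$$

Summing moduli in the first line gives $\sum_j|w(\mathsf D_j)|\le\|r\|_1$. For each sign, the remaining lines give in turn

$$\sum_j|w(\mathsf A_j^\pm)|\le2\|r\|_1,\qquad|w(\mathsf C_j^\pm)|\le3\|r\|_1,\qquad|w(\mathsf B_j^\pm)|\le4\|r\|_1.\qquad∎$$

### A.2. Proof of Lemma 2.6

Write $s=s(\nu)$. Since $s(\mu)=0$ and $|\zeta_j|\le1$, we have $|s|\le1/(4N)$.

*Lower bound.* Consider a triple with sum $S$ whose entry of largest modulus is $\zeta_j$. After division by $\zeta_j$, it consists of $1$ and two members of $\{1,-\frac12,\frac14,-\frac18,\dots\}$. Hence either $S=0$ or

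$$\tfrac38\,2^{-j}\le|S|\le3\cdot2^{-j}.$$

Every atom of $\nu$ has mass at most $4/N$. Under any multicoupling, the largest modulus therefore equals $2^{-j}$ with probability at most $12/N$. For $\tau>0$, splitting according to whether $|S|\ge\tau$ gives

$$|s|\le\mathbb E|S|\le\frac{\mathbb ES^2}\tau+\frac{36}N\sum_{j:\,2^{-j}<8\tau/3}2^{-j}\le\frac{\mathbb ES^2}\tau+\frac{192\,\tau}N.$$

If $s\ne0$, the choice $\tau=N|s|/384$ yields $\mathbb ES^2\ge Ns^2/768$.

*Upper bound.* We use one diagonal triple to carry the mean $s$, and absorb the rest of the perturbation at no cost.

If $s\ne0$, let $\zeta$ be the value $\zeta_j$ of smallest modulus that has the sign of $s$ and satisfies $|\zeta_j|\ge2N|s|$. It exists because $2N|s|\le1/2$. By minimality,

$$|\zeta|\le\max\big(8N|s|,\ 2^{1-L}\big).$$

Put mass $t=s/(3\zeta)\le1/(6N)$ on $(\zeta,\zeta,\zeta)$. Its cost is $3|s||\zeta|$, which is within the claimed bound. If $s=0$, take $t=0$ and any $\zeta$.

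The remaining perturbation is $r=\nu-\mu-t(\delta_\zeta,\delta_\zeta,\delta_\zeta)$, and $\|r\|_1\le1/N$. Let $r_j\in\mathbb R^3$ list its three entries at $\zeta_j$. Decompose $r_j=\bar r_j\mathbf 1+r_j^0$, where $r_j^0\perp\mathbf 1$. The three components of $r$ have equal total mass, and $s(r)=0$. Therefore

$$\sum_jr_j^0=0,\qquad\sum_j\zeta_j\bar r_j=0.$$

Define

$$v_j=\sum_{i\le j}r_i^0-\sum_{i>j}(-1/2)^{i-j}\,\bar r_i\,\mathbf 1\qquad(-1\le j\le L).$$

Then $v_{-1}=v_L=0$ and $\|v_j\|_\infty\le\|r\|_1\le1/N$. The matrix $\mathbf 1\mathbf 1'-I$ acts as $2$ on $\mathbf 1$ and as $-1$ on $\mathbf 1^\perp$. It follows that

$$v_j+(\mathbf 1\mathbf 1'-I)v_{j-1}=r_j\qquad(0\le j\le L).$$

These are exactly the marginal equations for the weights $1/N+v_j(l)$ on the triples $\mathsf T_{j,l}$. The weights are non-negative and these triples cost nothing. Together with the diagonal triple, they form the required multicoupling of $\nu$. ∎

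### A.3. Proof of Theorem 3.1(a)

Put $\kappa=\sqrt{m/n}$ and $W=\sqrt m(\mu^*-\mu)$. By (3), identity (5) applies to both $\hat\mu_n$ and $\mu^*$ with probability tending to one. On that event,

$$T_n=g(G_n),\qquad T^*+\kappa T_n=g(W).$$

Let $\Sigma$ be the covariance of $G$, and let $\hat\Sigma$ be its plug-in version. We work on the subspace where each block sums to zero. There the eigenvalues of $\Sigma$ are at least $1/N$.

With probability tending to one, $\hat\mu_n$ gives every atom of $\mu$ mass at least $1/(2N)$. Bentkus's theorem then shows that the conditional law of $W$ is within $o_P(1)$ of $\mathcal N(\kappa G_n,\hat\Sigma)$, uniformly over convex sets. By Pinsker's inequality, the total variation distance from this Gaussian law to $\mathcal N(0,\Sigma)$ is at most

$$C\big(\kappa\sqrt N\,\|G_n\|_2+N\|\hat\Sigma-\Sigma\|_F\big)=O_P\big(\kappa\sqrt{kN}+N\sqrt{k/n}\big)=o_P(1).$$

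So the conditional law of $T^*+\kappa T_n$ is within $o_P(1)$ of the law of $X$ in Kolmogorov distance.

Let $\xi_\beta$ denote the quantiles of $X$, and fix a small $\varepsilon>0$. With probability tending to one,

$$\xi^*_{\alpha/2}+\kappa T_n\le\xi_{\alpha/2+\varepsilon},\qquad\xi^*_{1-\alpha/2}+\kappa T_n\ge\xi_{1-\alpha/2-\varepsilon}.$$

The region then covers $MOT(\mu)$ whenever

$$\xi_{\alpha/2+\varepsilon}\le(1+\kappa)T_n\le\xi_{1-\alpha/2-\varepsilon}.$$

By Theorem 2.2, $(1+\kappa)T_n$ is within $o(1)$ of $g((1+\kappa)G)$ in Kolmogorov distance. The latter is within $C\kappa\sqrt{kN}=o(1)$ of $X$ in total variation. The coverage is therefore at least $1-\alpha-2\varepsilon-o(1)$. Let $\varepsilon\downarrow0$. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011).

[2] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79 (1997).

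[3] D. W. K. Andrews and P. Guggenberger. Asymptotic size and a problem with subsampling and with the m out of n bootstrap. *Econometric Theory* 26 (2010).

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).

[5] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113 (2003).

[6] S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.* 41 (2021).

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17 (2006).

[8] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95 (1993).

[9] Z. Fang and A. Santos. Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86 (2019).

[10] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7 (1994).

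[11] F. Heinemann, A. Munk and Y. Zemel. Randomised Wasserstein barycenter computation: resampling with statistical guarantees. arXiv:2012.06397.

[12] M. Klatt, A. Munk and Y. Zemel. Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.

[13] N. Kravtsova. k-Sample inference via Multimarginal Optimal Transport. arXiv:2501.05645.

[14] P. Li and X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726.

[15] M. Sommerfeld and A. Munk. Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. Ser. B* 80 (2018).

[16] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41 (2016).
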